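# The Price of Not Mixing: Testing an Edge of a Gaussian Graphical Model from a Glauber Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Wu, Majid and Moitra learn a $d$-sparse Gaussian graphical model from one Glauber trajectory by testing each pair of vertices separately. For edges of strength $\alpha$, their test needs time $O(d^3/\alpha^5)$, whatever the dimension and the starting state. We determine how far such a guarantee can be improved. Up to powers of $\log(1/\alpha)$, the optimal time is $d^2/\alpha^2$ from an arbitrary start and $d/\alpha^2$ from a stationary start. The lower bounds hold for all tests, and the upper bounds are attained by efficient tests that read two coordinates. The same rates are optimal for learning with hidden variables. We also show that, when weak edges are present, detecting one edge of constant strength takes time $d^{2/3-o(1)}$ even in a fully observed model of dimension polynomial in $d$.

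The main construction uses the starting state to hold parts of the graph at different temperatures. With the right temperatures, any two consecutive updates of the tested vertices have almost the same law whether or not the edge is present.

## 1 Introduction

A Gaussian graphical model (GGM) is a distribution $\mathcal N(0,\Theta^{-1})$ on $\mathbb R^n$. Its graph joins $i$ and $j$, written $i\sim j$, when $\Theta_{ij}\ne0$. The strength of this edge is measured by
$$\theta_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}.$$

Shen, Wu, Majid and Moitra [SWMM26] showed that the graph can be recovered efficiently from one trajectory of Glauber dynamics, with no assumption on mixing. Their theorem is a union bound over a test for a single pair. If degrees are at most $d$ and edges have strength at least $\alpha$, the test errs with probability $\delta$ after time $O(d^3\alpha^{-5}\log(1/\delta))$ [SWMM26, Lemma 5.3]. This time does not depend on $n$. The test reads only two coordinates, so it also works when the others are hidden.

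They give a second test, better by a factor $d/\alpha$, for chains that mix quickly. Their lower bound involves neither the degree nor the starting state. It therefore leaves open whether this gap is real.

> *How long must a trajectory be to decide a single edge, and must it be longer if the chain has not mixed?*

We answer both parts. Not mixing costs a factor of $d$.

### 1.1 Results

**Definition 1.1 (Sparse models).** A GGM is *$d$-sparse* if its graph has maximum degree at most $d$. It is *$(\alpha,d)$-sparse* if also $|\theta_{kl}|\ge\alpha$ on every edge.

**Definition 1.2 (Glauber dynamics).** Each vertex carries an independent Poisson clock of rate 1. When clock $k$ rings, $X_k$ is redrawn from its conditional law given the other coordinates. The start is *stationary* if $X(0)\sim\mathcal N(0,\Theta^{-1})$.

**Definition 1.3 (Edge-testing time).** Let $T_{\rm arb}(d,\alpha,\delta)$ be the infimum of the times $T$ with the following property. For every $n$ and every given pair $i,j$, some test that sees all $n$ coordinates on $[0,T]$ decides whether $i\sim j$, with error at most $\delta$ for every $(\alpha,d)$-sparse GGM and every start. Define $T_{\rm stat}$ in the same way for stationary starts.

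Throughout, $c,C,d_0$ are positive absolute constants, $\alpha\le1/10$ and $\delta\le1/100$. The lower bounds assume $d\ge d_0$.

**Theorem 1.4 (Main Theorem: arbitrary start).**
$$c\,\frac{d^2}{\alpha^2}\log\frac1\delta\ \le\ T_{\rm arb}\ \le\ C\,\frac{d^2\log^4(1/\alpha)}{\alpha^2}\log\frac1\delta .$$

**Theorem 1.5 (Stationary start).**
$$c\,\frac{d}{\alpha^2}\log\frac1\delta\ \le\ T_{\rm stat}\ \le\ C\,\frac{d\log^2(1/\alpha)}{\alpha^2}\log\frac1\delta .$$

For constant $\alpha$, both theorems are tight up to constant factors. The tests run in polynomial time. They use only the ring times of $i$ and $j$ and the signs of their increments, and they need no assumption on the strength of other edges.

**Corollary 1.6 (Hidden variables).** Suppose that only $p\ge2$ coordinates of an $(\alpha,d)$-sparse GGM are observed. The optimal time to recover the induced subgraph on them with probability $1-\delta$ obeys the bounds of Theorems 1.4 and 1.5, with $\log(p/\delta)$ in place of $\log(1/\delta)$. The lower bounds use at most $pd$ vertices.

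In particular, a fully observed graph can be learned in polynomial time, from any start, with $T=O(d^2\alpha^{-2}\log^4(1/\alpha)\log(n/\delta))$.

Against tests that see every coordinate, the lower bounds above use a very large $n$. Our last result holds in polynomial dimension.

**Theorem 1.7 (Polynomial dimension).** Fix $\sigma>0$, let $d\to\infty$ and let $n=d^7$. Consider $d$-sparse GGMs with $\theta_{ij}=0$ or $\theta_{ij}\ge1/10$. Every test that sees the whole trajectory up to time $d^{2/3-\sigma}$ errs with probability at least $1/2-o(1)$ for some such model and some start.

The models in Theorem 1.7 contain weak edges, and we do not prove a matching upper bound for it. None of our results raises the known $\Omega(\alpha^{-2}\log n)$ lower bound for recovering the entire graph of a fully observed $(\alpha,d)$-sparse model. Theorem 1.4 does show that a dimension-free edge test followed by a union bound cannot come within a factor $o(d^2)$ of that bound.

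### 1.2 Related work

**Gaussian models from Glauber dynamics.** The problem was introduced by Tirukkonda, Rayas and Dasarathy [TRD25], under regularity assumptions that [SWMM26] removed. Tirukkonda and Dasarathy [TD26] then reached the rate $\alpha^{-2}$ by searching over all candidate neighborhoods. The lower bounds in [TRD25, SWMM26] have no polynomial dependence on $d$. The table omits logarithmic factors.

| Result | Trajectory length | Start | Free of $n$ | Polynomial runtime |
|---|---|---|---|---|
| [SWMM26], Lemma 5.3 | $d^3/\alpha^5$ | any | yes | yes |
| [SWMM26], Theorem 6.2 | $t_{\rm mix}/\alpha^2+d^2/\alpha^4$ | waits to mix | except for $t_{\rm mix}$ | yes |
| [TD26], regression | $d^2/\alpha^2$ | enters logarithmically | no | no |
| [TD26], patterns | $d^4/\alpha^2$ | any | no | no |
| Theorem 1.4 | $d^2/\alpha^2$, optimal | any | yes | yes |
| Theorem 1.5 | $d/\alpha^2$, optimal | stationary | yes | yes |

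**Local tests and hidden variables.** Tests based on short update patterns go back to Bresler, Gamarnik and Shah [BGS18]. Gaitonde, Moitra and Mossel [GMM25] observed that such tests tolerate hidden variables. For binary Markov random fields of order three, in an idealized sampling model, they also proved that too few local samples cannot reveal an edge. That is the closest precedent for our lower bound. In physics, it is known that correlations of a partly observed linear system out of equilibrium can misrepresent its response [BCV20, L+22].

**Borrowed tools.** Polynomial extrapolation to time zero has been used in Hamiltonian learning [SF+24]. Lemma 4.4 is the potential argument for randomized coordinate descent [Nes12]. Lemma 3.3 is a soft-covering bound of the kind used in channel resolvability [HV93, Ste98].

## 2 Technical Overview

**Counting rings.** A neighborhood stays unchanged for time about $1/d$. Groups of $k$ rings of $i$ and $j$ within such a time occur at rate about $d^{1-k}$. The tests of [SWMM26] use four rings from an arbitrary start and three after mixing. We show that the right numbers are three and two.

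**Extrapolating the contamination away.** In [SWMM26], windows have length $O(\alpha/d)$, so that rings of neighbors cause little bias. We keep windows of length $\Theta(1/d)$. The mean of any bounded statistic is analytic in the window length, and a polynomial weight recovers its value at length zero.

**Thermostats.** Take a clique of $m\asymp d$ nearly interchangeable vertices and start it far out along a slow direction. Every ring then resets the sum of the clique to a random value, whose variance we can choose through the starting state. We call this variance the temperature. At stationarity it equals 1.

**Hiding an edge from two rings.** We attach $i$ and $j$ to seven thermostats. Two nearby increments are dependent for two reasons: they see the same thermostat values, and the second responds to the first. At stationarity the two effects are proportional. Different temperatures let us adjust them separately. We find two wirings, only one of which has the edge, that agree on every pair of increments.

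**Hiding the thermostats.** To handle tests that see everything, we add independent decoy copies of the thermostats. In polynomial dimension this fails, because a thermostat reacts visibly to $i$ and $j$. There we replace each thermostat by many weakly attached units and hide each unit among its own decoys.

## 3 Preliminaries

### 3.1 Glauber dynamics as a product of projections

Multiplying coordinates by positive constants maps Glauber trajectories to Glauber trajectories. It preserves $\theta_{ij}$ and the signs of increments, so we may take $\Theta$ to have unit diagonal.

Write $\Theta_{kl}=\langle v_k,v_l\rangle$ for unit vectors $v_k\in\mathbb R^n$. Put $Z=\sum_kX_kv_k$ and $\Pi_k=I-v_kv_k^\top$. A ring of $k$ changes $X_k$ by an increment $\Delta$, where
$$\Delta=\xi-\langle v_k,Z\rangle,\qquad Z\leftarrow Z+\Delta v_k=\Pi_kZ+\xi v_k,\tag{1}$$
and $\xi\sim\mathcal N(0,1)$ is fresh. Stationarity means $Z\sim\mathcal N(0,I)$.

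Let $\Phi_t$ be the product of the $\Pi_k$ over the rings in $[0,t]$, with the latest on the left. By induction on the rings, $Z(t)$ is Gaussian given $Z(0)$ and the clocks, with covariance
$$I-\Phi_t\Phi_t^\top.\tag{2}$$

### 3.2 Comparing laws

Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The Hellinger distance $H$ is a metric and contracts under Markov kernels. Its square is jointly convex and at most the $\chi^2$-divergence, and $1-H^2$ multiplies over products. We also use the standard bounds
$$1-d_{\rm TV}\ge\tfrac12(1-H^2)^2,\qquad H\big(\mathcal N(0,S),\mathcal N(0,S')\big)\le C\|S-S'\|_F\quad\text{if }S\succeq I.\tag{3}$$
The next three lemmas are proved in Appendix A.

**Lemma 3.1 (Change of drift).** Let $P,P'$ be laws of some side information followed by a finite sequence of real variables. Suppose the side information has the same law under both, and each variable is Gaussian with variance 1 given the past. Let $s_r$ be the difference between the two conditional means of the $r$th variable. Then $D_{\rm KL}(P\|P')=\frac12\mathbb E_P\sum s_r^2$. If $\sum s_r^2\le E$ on an event $\mathcal G$, then for every event $\mathcal B$,
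$$d_{\rm TV}(P,P')\le P(\mathcal G^c)+\sqrt{e^E-1},\qquad P(\mathcal G\cap\mathcal B)\le\sqrt{e^EP'(\mathcal B)}.$$

**Lemma 3.2 (Rounding).** Cut $\mathbb R$ into $m\ge2$ intervals of equal standard Gaussian measure. Let $g\sim\mathcal N(0,1)$, and let $\bar g$ be its conditional mean given its interval. Then $\mathbb E(g-\bar g)^2$ and $\mathbb E(g-\bar g)^4$ are at most $C/m$. Moreover, for $w\in\mathbb R^k$ and independent $\xi\sim\mathcal N(0,I_k)$,
$$H^2(\xi+\bar gw,\ \xi+gw)\le C\|w\|^4/m.$$

**Lemma 3.3 (Decoys).** Let $(U,Y_1,\dots,Y_s)$ have a law $P\ll P_U\otimes Q_1\otimes\dots\otimes Q_s$. For $A\subseteq[s]$, let $L_A$ be the density of $(U,Y_A)$ with respect to $P_U\otimes\bigotimes_{u\in A}Q_u$. Independently for each $u$, insert $Y_u$ at a uniform position among $N-1$ fresh samples from $Q_u$. Then, for any $M>0$, the law of $U$ and these lists is within total variation distance
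$$P\big(L_A>M^{|A|}\text{ for some }A\ne\emptyset\big)+\sqrt{(1+M/N)^s-1}$$
of $P_U\otimes\bigotimes_uQ_u^{\otimes N}$.

## 4 Main Algorithm

Fix $i,j$ and write $\theta=\theta_{ij}$. This section proves the upper bound in Theorem 1.4.

**Proposition 4.1.** Let $\Theta$ be $d$-sparse, with $\theta=0$ or $|\theta|\ge\alpha$. From any start, Algorithm 1 with pattern $iji$ errs with probability at most $\delta$ once $T\ge Cd^2\alpha^{-2}\log^4(1/\alpha)\log(1/\delta)$.

Section 4.1 treats both patterns that we use: $iji$, of length $k=3$, and $ji$, of length $k=2$. Section 4.2 computes the signal for $iji$.

### 4.1 Removing the contamination

The *sign product* of an occurrence of the pattern is the product of the signs of its last two increments. Let $\phi(x)$ be its mean when the pattern is run from state $x$ and no other clock rings.

**Lemma 4.2.** Fix a state $x$ and $0=u_1<\dots<u_k=1$. Starting from $x$, let $i,j$ ring according to the pattern at times $\tau u_1,\dots,\tau u_k$, while all other clocks run freely. Let $f(\tau)$ be the mean sign product. Then $f$ extends analytically to $|z|<1/(4d)$, where $|f|\le4$, and $f(0)=\phi(x)$.

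*Proof.* Rescale time to $[0,1]$, so that the free clocks have rate $\tau$. Scan backward from time 1, keeping a set $S$ that initially consists of the neighbors of $i$ and $j$, other than $i,j$. Whenever a vertex of $S$ rings, record the ring and add its neighbors other than $i,j$ to $S$.

Unrecorded rings do not affect the increments of $i$ and $j$. So the mean sign product given the record $\omega$ is a number $F(\omega)\in[-1,1]$ that does not depend on $\tau$.

A record with $r$ rings has density $\tau^re^{-\tau A(\omega)}$ with respect to Lebesgue measure on times and counting measure on labels. Here $A(\omega)=\int_0^1|S|\le(r+2)d$. These records have total measure at most
$$(2d)(3d)\cdots((r+1)d)/r!=(r+1)d^r.$$
Hence $f(z)=\sum_r\int z^re^{-zA(\omega)}F(\omega)\,d\omega$ converges uniformly on the disc, and
$$|f(z)|\le\sum_{r\ge0}(r+1)4^{-r}e^{(r+2)/4}=\frac{e^{1/2}}{(1-e^{1/4}/4)^2}<4 .$$
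At $z=0$ only the empty record contributes. ∎

Let $K=O(\log(1/\alpha))$ be the least positive integer with $12K^22^{-K}\le\alpha/100$. The Jacobi polynomials $p_r(y)=\sqrt{2r+k-1}\,P_r^{(k-2,0)}(1-2y)$ are orthonormal for $y^{k-2}dy$ on $[0,1]$. On that interval they satisfy $|p_r|\le p_r(0)=\sqrt{2r+k-1}\,(r+1)^{k-2}$ [Sze75, Theorem 7.32.1]. Put
$$q(y)=\sum_{r<K}p_r(0)p_r(y),\qquad\Lambda=q(0)\le2K^{2k-2},\qquad\tau_0=\frac1{8d}.$$
Then $|q|\le\Lambda$ on $[0,1]$ and $\int_0^1q^2y^{k-2}dy=\Lambda$. Integrating a polynomial of degree less than $K$ against $q(y)y^{k-2}$ returns its value at 0.

By Cauchy's estimates, $f$ is within $8\cdot2^{-K}$ of its Taylor polynomial of degree $K-1$ on $[0,\tau_0]$. So Cauchy–Schwarz gives
$$\Big|\int_0^1q(y)f(\tau_0y)\,y^{k-2}dy-\phi(x)\Big|\le8\cdot2^{-K}\sqrt\Lambda\le\frac\alpha{100}.\tag{4}$$

> **Algorithm 1.** Set $\rho=\tau_0^{k-1}\int_2^3e^{-2(4-t)}dt$.
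>
> 1. Cut the trajectory into $R=\lfloor T/4\rfloor$ blocks of length 4, and measure time from the start of each block.
> 2. Accept a block if its last $k$ rings of $\{i,j\}$ spell the pattern, the first at a time $t\in[2,3]$ and the last at $t+\tau$ with $\tau\le\tau_0$.
> 3. The score $\Psi$ of an accepted block is $q(\tau/\tau_0)$ times the sign product. Other blocks score 0.
> 4. Report an edge if the total score exceeds $R\rho\alpha/50$ in absolute value.

**Lemma 4.3.** Let $t\in[2,3]$ be independent of the dynamics, with density proportional to $e^{2t}$. For any law of the state at the start of a block, and any $|\lambda|\le1/(2\Lambda)$,
$$\big|\mathbb E\Psi-\rho\,\mathbb E\phi(X(t))\big|\le\frac{\rho\alpha}{100},\qquad\mathbb Ee^{\lambda(\Psi-\mathbb E\Psi)}\le e^{\lambda^2\rho\Lambda}.$$

*Proof.* On acceptance, $(t,\tau)$ has density $e^{-2(4-t)}\tau^{k-2}$. For $k=3$, the relative position of the middle ring is uniform and independent of $(t,\tau)$. Conditioning on these variables affects neither the dynamics before $t$ nor the other clocks. Averaging (4) therefore gives the first claim.

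The same density gives $\mathbb E\Psi^2=\rho\Lambda$. The second claim follows from $|\Psi|\le\Lambda$ and $e^x\le1+x+x^2$ for $|x|\le1$. ∎

### 4.2 Properties of the statistic

We first show that, however slowly the chain mixes, it builds up enough local variance in constant time.

**Lemma 4.4.** For $w=v_j-\theta v_i$, we have $\mathbb E\|\Phi_t^\top w\|^2\le1/t$.

*Proof.* The matrices $\Phi_t^\top$ and $\Phi_t$ have the same law. Run (1) without noise from the state $x$ with $x_j=1$, $x_i=-\theta$ and other coordinates zero. Then $x(t)^\top\Theta x(t)=\|\Phi_tw\|^2$.

With $r=\Theta x$, a ring of $l$ changes $x^\top\Theta x$ by $-r_l^2$, and it changes $\|x\|^2$ by $r_l^2-2x_lr_l$. The sum of these two nonnegative quantities starts at 2 and has drift $-2x^\top\Theta x$. Thus $\int_0^t\mathbb E\|\Phi_sw\|^2ds\le1$, and the integrand is nonincreasing. ∎

The next lemma extends the stationary covariance calculation of [SWMM26, Lemma 6.3] to every start.

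**Lemma 4.5.** Take the pattern $iji$, any start, and $t\ge2$. If $\theta=0$, then $\mathbb E\phi(X(t))=0$. Otherwise $-\operatorname{sgn}(\theta)\,\mathbb E\phi(X(t))\ge|\theta|/24$.

*Proof.* Negating coordinate $j$ if necessary, assume $\theta\ge0$. By (1), the last two increments of the pattern are
$$\Delta=\xi_2-\theta\xi_1-\langle w,Z(t)\rangle,\qquad\Delta'=\xi_3-\xi_1-\theta\Delta.$$
Condition on the start and on the clocks before $t$, and put $\chi=1-\|\Phi_t^\top w\|^2\in[0,1]$. By (2), $\langle w,Z(t)\rangle$ has variance $\chi-\theta^2$. So $(\Delta,-\Delta')$ is Gaussian, with mean $(\mu,\theta\mu)$ for some $\mu$ and covariance
$$\begin{pmatrix}1+\chi&\theta\chi\\\theta\chi&2-\theta^2(1-\chi)\end{pmatrix}.$$
Both variances lie in $[1,2]$, so the correlation $r$ is at least $\theta\chi/2$.

Let $a_1,a_2$ be the means divided by the standard deviations, so $a_1a_2\ge0$. Let $\psi(a)=\mathbb E\operatorname{sgn}(a+\xi)$, and let $\varphi_s$ be the standard bivariate normal density with correlation $s$. The derivative in $s$ of the bivariate normal distribution function is $\varphi_s$ [Pla54]. Hence
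$$\mathbb E[\operatorname{sgn}(\Delta)\operatorname{sgn}(-\Delta')]=\psi(a_1)\psi(a_2)+4\int_0^r\varphi_s(a_1,a_2)\,ds .$$
Both terms are nonnegative, and both vanish if $\theta=0$.

- If $|\mu|\ge1$, concavity of $\psi$ on $[0,\infty)$ makes the first term at least $\theta\,\psi(1/\sqrt2)^2\ge\theta/4$.
- If $|\mu|<1$, then $\varphi_s(a_1,a_2)\ge e^{-4/3}/(2\pi)$ for $0\le s\le1/2$. The second term is then at least $\theta\chi/12$.

In both cases the sum is at least $\theta\chi/12$. Lemma 4.4 gives $\mathbb E\chi\ge1/2$. ∎

**Putting the test together.**

*Proof of Proposition 4.1.* Apply Lemmas 4.3 and 4.5 to each block, given the past. If $\theta=0$, each conditional mean score is at most $\rho\alpha/100$ in absolute value. If $|\theta|\ge\alpha$, the conditional means all have the same sign and exceed $3\rho\alpha/100$ in absolute value.

The test is therefore correct unless the total score differs from the sum of the conditional means by more than $R\rho\alpha/100$. By the exponential bound in Lemma 4.3 with $\lambda=\pm\alpha/(800\Lambda)$, this has probability at most $2\exp(-cR\rho\alpha^2/\Lambda)$. Finally, $\rho\ge c/d^2$ and $\Lambda\le C\log^4(1/\alpha)$. ∎

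## 5 Testing From Stationarity

**Proposition 5.1.** Let $\Theta$ be as in Proposition 4.1. From a stationary start, Algorithm 1 with pattern $ji$ errs with probability at most $\delta$ once $T\ge Cd\alpha^{-2}\log^2(1/\alpha)\log(1/\delta)$.

Conditioning on the past would destroy stationarity. We replace the martingale argument by the following inequality.

**Fact 5.2** ([CDP15, Theorem 1(i)]). Let $(Y_1,\dots,Y_r)$ be jointly Gaussian centered vectors. Suppose their covariance matrix $S$ satisfies $S\preceq p\operatorname{diag}(S_{11},\dots,S_{rr})$, where $S_{aa}$ is the covariance of $Y_a$. Then for nonnegative measurable $f_a$,
$$\mathbb E\prod_af_a(Y_a)\le\prod_a\big(\mathbb Ef_a(Y_a)^p\big)^{1/p}.$$

*Proof of Proposition 5.1.* Condition on all clocks. In (1), if $Z\sim\mathcal N(0,I)$, then the updated $Z$ has the same law and is independent of the residual $\langle v_k,Z\rangle$ before the ring. By induction, the successive residuals are independent standard Gaussians. So are the noises. The vector of all increments is the difference of these two sequences, so its covariance is at most $4I$.

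The two increments of an accepted block each have variance 2. Their covariance is $-\langle v_i,\Phi v_j\rangle$, where $\Phi$ is the product of the projections for the rings between them. Their covariance matrix is therefore at least $I$, and it depends only on the clocks of that block.

Apply Fact 5.2 with $p=4$, average over the independent clocks of the blocks, and use Jensen's inequality. For $|\lambda|\le1/(8\Lambda)$, Lemma 4.3 gives
$$\mathbb E\exp\Big(\lambda\sum_{\rm blocks}(\Psi-\mathbb E\Psi)\Big)\le\big(\mathbb Ee^{4\lambda(\Psi-\mathbb E\Psi)}\big)^{R/4}\le e^{4R\lambda^2\rho\Lambda}.$$

With no ring between them, the two increments have correlation $-\theta/2$. Hence $\mathbb E\phi(X(t))=-\frac2\pi\arcsin(\theta/2)$. This vanishes for $\theta=0$ and otherwise has absolute value at least $|\theta|/\pi$. Conclude as in Proposition 4.1, now with $\rho\ge c/d$ and $\Lambda\le C\log^2(1/\alpha)$. ∎

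## 6 Information-Theoretic Lower Bound

Let $U$ denote the trajectory of $(X_i,X_j)$ on $[0,T]$. We call the rings of $i$ and $j$ *visible*.

**Proposition 6.1.** For every $T$ there are two $(\alpha,d)$-sparse GGMs on at most $2d$ vertices, exactly one with $i\sim j$, and a common random start, such that the two laws of $U$ satisfy
$$1-d_{\rm TV}\ge\tfrac14\exp(-C\alpha^2T/d^2).$$
With stationary starts, the same holds with $d$ in place of $d^2$.

### 6.1 The pair of models

Take unit vectors $v_k$, now possibly linearly dependent, and numbers $h_k$ with $\sum_kh_kv_k=0$. In the *driven process* $W$, a ring of $k$ adds
$$\Delta=h_k+\xi-\langle v_k,Z\rangle,\qquad Z=\sum_lW_lv_l,$$
to $W_k$. This process is a limit of Glauber trajectories.

**Lemma 6.2.** Let $G$ be the Gram matrix of the $v_k$, and let $\Theta_\epsilon=(1-\epsilon)G+\epsilon I$. Run Glauber dynamics for $\Theta_\epsilon$ from $X(0)=W(0)-h/\epsilon$. As $\epsilon\downarrow0$, the law of $X+h/\epsilon$ on $[0,T]$ converges in total variation to that of $W$.

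*Proof.* The matrix $\Theta_\epsilon$ is positive definite with unit diagonal, and $\Theta_\epsilon h=\epsilon h$. So the increment at a ring of $k$ is $h_k+\xi-(\Theta_\epsilon(X+h/\epsilon))_k$. Given the clocks and $W(0)$, the joint density of the increments converges pointwise. Apply Scheffé's lemma. ∎

A *thermostat of temperature $\kappa\ge1$* on a unit vector $e$ consists of $m$ vertices with $v_k=e$. Their $h_k$ are the $m$ values of $\sqrt{\kappa-1}\,\bar g$ from Lemma 3.2, which sum to zero.

The thermostat as a whole rings at rate $m$. Each ring leaves the part of $Z$ orthogonal to $e$ unchanged. It resets $\langle e,Z\rangle$ to a fresh sample from the law $\nu_\kappa$ of $\xi+\sqrt{\kappa-1}\,\bar g$. These samples are independent of the thermostat's ring times, because the ringing vertex is uniform. We start one vertex of each thermostat at a sample from $\nu_\kappa$, and all other coordinates of $W$ at zero.

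Let $m=\lfloor(d-1)/4\rfloor$. Put a thermostat on each basis vector $e_1,\dots,e_7$ of $\mathbb R^7$, with temperatures
$$\kappa=\big(1,\ 1,\ D,\ 2D,\ 2D,\ \tfrac23D,\ \tfrac23D\big),\qquad D=\frac{2-5\alpha}{1-5\alpha}\in[2,3].$$
Add the vertices $i$ and $j$, with $h_i=h_j=0$ and
$$\begin{aligned}
v_i&=\sqrt{1-5\alpha}\,e_1+\sqrt\alpha\,(e_3+e_4+\sqrt3\,e_6)&&\text{in both models,}\\
v_j&=\sqrt{1-5\alpha}\,e_2+\sqrt\alpha\,(e_3-e_4+\sqrt3\,e_7)&&\text{in model 0,}\\
v_j&=\sqrt{1-5\alpha}\,e_2+\sqrt\alpha\,(-e_3+e_5+\sqrt3\,e_6)&&\text{in model 1.}
\end{aligned}\tag{5}$$
Then $\langle v_i,v_j\rangle$ is $0$ in model 0 and $2\alpha$ in model 1. Degrees are at most $4m+1\le d$, and every nonzero inner product has absolute value at least $2\alpha$. So $\Theta_\epsilon$ is $(\alpha,d)$-sparse for $\epsilon\le1/2$. The choice of $D$ ensures that, in both models,
$$1+\sum_a\kappa_av_{la}^2=2-5\alpha+5\alpha D=D\qquad(l=i,j).\tag{6}$$

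### 6.2 A bound on Hellinger distance

The following identity is the reason for the choices above.

**Lemma 6.3 (Two rings reveal nothing).** Fix $l,l'\in\{i,j\}$. Let $Z\sim\mathcal N(0,\operatorname{diag}\kappa)$, and let $\gamma\in[0,1]^7$ be an independent exchangeable random vector. Ring $l$, then replace each $Z_a$ by $\gamma_aZ_a$ plus independent $\mathcal N(0,(1-\gamma_a^2)\kappa_a)$ noise, and then ring $l'$. The two increments $(\Delta,\Delta')$ have the same joint law in both models.

*Proof.* Condition on $\gamma$, and put
$$c_\gamma=\sum_a\gamma_a\kappa_av_{la}v_{l'a},\qquad\theta_\gamma=\sum_a\gamma_av_{la}v_{l'a}.$$
Let $y$ be the increment that the second ring would produce if the first were omitted. Then $\Delta'=y-\theta_\gamma\Delta$. By (6), $\Delta$ and $y$ each have variance $D$, and their covariance is $c_\gamma$.

So $(\Delta,\Delta')$ is a centered Gaussian pair. Its covariance matrix has first entry $D$, off-diagonal entry $c_\gamma-D\theta_\gamma$ and determinant $D^2-c_\gamma^2$. These three numbers determine its law. For $l\ne l'$, (5) gives:

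| | $c_\gamma$ | $c_\gamma-D\theta_\gamma$ |
|---|---|---|
| model 0 | $\alpha D(\gamma_3-2\gamma_4)$ | $-\alpha D\gamma_4$ |
| model 1 | $-\alpha D(\gamma_3-2\gamma_6)$ | $-\alpha D\gamma_6$ |

Exchanging $\gamma_4$ and $\gamma_6$ turns one law into the other. For $l=l'=j$, exchange $\gamma_4$ with $\gamma_5$ and $\gamma_6$ with $\gamma_7$. For $l=l'=i$, the models coincide. ∎

Call the gap between consecutive visible rings *complete* if all seven thermostats ring in it. Gaps are incomplete independently, each with probability at most $7\cdot\frac2{m+2}\le14/m$. Cutting at complete gaps divides the visible rings into *clusters*.

The *record* of a cluster consists of its labels, the length of the gap after each of its rings, and its increments. Every cluster begins with $Z\sim\bigotimes_a\nu_{\kappa_a}$, independently of the earlier records. So the records are i.i.d., and they are independent of the time of the first visible ring.

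**Lemma 6.4.** The two laws of a record satisfy $H^2\le C\alpha^2/m^2$. If all temperatures are changed to 1, they satisfy $H^2\le C\alpha^2/m$.

*Proof.* Labels and gap lengths have the same law in both models. Condition on them, and let the labels be $l_1,\dots,l_k$. For the next two estimates, condition also on the ring times of the thermostats. Convexity lets us remove this second conditioning afterward.

Let $\zeta^r_a$ be the value to which $Z_a$ was last reset before the $r$th ring, counting the initial value as a reset. Put $y_r=\xi_r-\langle v_{l_r},\zeta^r\rangle$. The increments satisfy $(I+\Gamma)\Delta=y$, where $\Gamma$ is strictly lower triangular. Its entry $\Gamma_{rs}$ is the sum of $v_{l_ra}v_{l_sa}$ over the thermostats $a$ that do not ring between rings $s$ and $r$.

*Making the resets Gaussian.* The vector $y$ is the sum of a Gaussian vector with covariance at least $I$ and at most $3k$ independent terms $\bar gw$, each with $\|w\|^2\le Ck\alpha$. Replace each $\bar g$ by $g$ in turn. By Lemma 3.2, changing every $\nu_{\kappa_a}$ to $\mathcal N(0,\kappa_a)$ moves the law of $\Delta$ by
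$$H^2\le Ck^4\alpha^2/m.\tag{7}$$

*Comparing the Gaussian versions.* In model $b$ we now have $y\sim\mathcal N(0,S_b)$, with $I\preceq S_b\preceq CkI$. By (5), every entry of $S_0-S_1$ and of $\Gamma_0-\Gamma_1$ is $O(\alpha)$.

The matrix $I+\Gamma+\Gamma^\top$ is a Gram matrix, as one sees by giving each reset its own coordinate axis. Hence $\langle x,(I+\Gamma)x\rangle\ge\|x\|^2/2$, and $\|(I+\Gamma)^{-1}\|\le2$. It follows that $J=(I+\Gamma_0)(I+\Gamma_1)^{-1}$ satisfies $\|J-I\|_F\le Ck\alpha$. The vector $(I+\Gamma_0)\Delta$ has covariance $S_0$ in model 0 and $JS_1J^\top$ in model 1. By (3), the Gaussian versions satisfy
$$H^2\le C\|S_0-JS_1J^\top\|_F^2\le Ck^6\alpha^2.\tag{8}$$

We now compare the original laws for each cluster size.

- For $k=1$ they are equal, because each $\nu_\kappa$ is symmetric, $\kappa_4=\kappa_5$ and $\kappa_6=\kappa_7$.
- For $k=2$, let $\gamma_a$ indicate that thermostat $a$ does not ring in the inner gap. This vector is exchangeable, so the Gaussian versions are equal by Lemma 6.3. Then (7) gives $H^2\le C\alpha^2/m$.
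- For $k\ge3$, (7) and (8) give $H^2\le Ck^6\alpha^2$.

A cluster has size $k$ with probability at most $(14/m)^{k-1}$. For $m\ge28$, averaging gives
$$H^2\le\frac{14}m\cdot\frac{C\alpha^2}m+\sum_{k\ge3}\Big(\frac{14}m\Big)^{k-1}Ck^6\alpha^2\le\frac{C'\alpha^2}{m^2}.$$
If all temperatures are 1, the case $k=1$ is unchanged, and we use (8) for every $k\ge2$. ∎

### 6.3 From clusters to trajectories

*Proof of Proposition 6.1.* Let $\eta$ be the relevant bound in Lemma 6.4. We may assume $\eta\le1/100$ by enlarging $d_0$. Put $R=\lceil8T\rceil+8$.

The first visible ring time and the first $R$ records determine $U$, unless there are more than $R$ visible rings before time $T$. That event has probability at most $e^{4T-R}\le e^{-4-R/2}$. By (3), the two driven processes therefore satisfy
$$1-d_{\rm TV}\ge\tfrac12(1-\eta)^{2R}-2e^{-4-R/2}\ge0.3\,e^{-32\eta T}.\tag{9}$$
Lemma 6.2 with small $\epsilon$ gives the first claim. The start $W(0)-h/\epsilon$ has the same law in both models.

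For the second claim, take $X(0)\sim\mathcal N(0,\Theta_\epsilon^{-1})$ and condition on all clocks. The vector formed by $\sqrt\epsilon X_i(0)$, $\sqrt\epsilon X_j(0)$ and the visible increments is a centered Gaussian. We compute its covariance as $\epsilon\downarrow0$.

- The matrix $\epsilon\Theta_\epsilon^{-1}$ tends to the projection onto $\ker G$. Its $(l,l')$ entry is $\mathbf 1_{l=l'}-v_l^\top(\sum_kv_kv_k^\top)^{-1}v_{l'}$. Since $\sum_kv_kv_k^\top\succeq mI$, its $\{i,j\}$ block is $I+O(1/m)$.
- The increments are linear in the noises and in $\Theta_\epsilon X(0)\sim\mathcal N(0,\Theta_\epsilon)$, with coefficients continuous in $\epsilon$. Their limit law is that of the driven process with all temperatures 1, in which $GW(0)\sim\mathcal N(0,G)$.
- The cross-covariance tends to zero, because $\operatorname{Cov}(X(0),\Theta_\epsilon X(0))=I$.

The limit covariance is nonsingular, so the convergence holds in total variation, also after averaging over the clocks. In the limit, the initial values form an independent factor with $1-H^2\ge0.99$ for large $d_0$. This changes $\frac12$ to $0.49$ in (9), and the final inequality there still holds. ∎

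**Putting the lower bounds together.**

*Proof of Theorems 1.4 and 1.5.* The upper bounds are Propositions 4.1 and 5.1.

For the lower bounds, fix $T$ and take the models of Proposition 6.1. Let $Y_1$ be the trajectory of the $7m$ thermostat vertices. The principal submatrix of $\Theta_\epsilon$ on these vertices is the same in both models. Let $Q_1$ be the law of its own Glauber trajectory. We start that trajectory from the law of $Y_1(0)$ for Theorem 1.4, and from its own stationary law for Theorem 1.5. All transition densities are positive, as are the stationary densities, so $P\ll P_U\otimes Q_1$ in each model.

Apply Lemma 3.3 with $s=1$. For each position of $Y_1$, the resulting data are the full trajectory of an $(\alpha,d)$-sparse GGM on $2+7mN$ vertices, with a start of the required kind. Taking $M$ large and then $N$ large brings their law arbitrarily close to $P_U\otimes Q_1^{\otimes N}$.

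A test with error at most $\delta$ in every dimension thus forces $2\delta\ge\frac14\exp(-C\alpha^2T/d^2)$, with $d$ in place of $d^2$ for stationary starts. Rearrange, using $\delta\le1/100$. ∎

*Proof of Corollary 1.6.* For the upper bounds, test each observed pair with error $\delta/p^2$.

For the lower bounds, take $\lfloor p/2\rfloor$ disjoint copies of the construction in Proposition 6.1, and an isolated vertex if $p$ is odd. Choose the model in each copy by an independent fair coin. The best probability of recovering all coins is $\big(1-\frac12(1-d_{\rm TV})\big)^{\lfloor p/2\rfloor}$. If this is at least $1-\delta$, then $1-d_{\rm TV}\le12\delta/p$. Proposition 6.1 now gives both bounds. ∎

## 7 A Lower Bound in Polynomial Dimension

We prove Theorem 1.7. We may assume $\sigma<1/3$. Keep $m$, $\kappa$ and the vectors (5), with $\alpha=1/10$, and set
$$T=d^{2/3-\sigma},\quad\beta=d^{-1/3},\quad\bar\beta=\sqrt{1-\beta^2},\quad B=\log^2d,\quad\ell=d^{-1/3}B.$$
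Both $\beta^2T$ and $\ell^2T$ tend to zero polynomially fast. Also $(1-\beta^2)^{m\ell/4}\le d^{-100}$ for large $d$.

### 7.1 The class of models

Replace the thermostat on $e_a$ by a *group* of $m$ *units*. A unit $u$ has its own new axis $f_u$. It consists of a *relay* vertex, with vector $\beta e_a+\bar\beta f_u$ and $h=0$, and a thermostat on $f_u$. The temperature $\tilde\kappa_a\ge1$ of this thermostat solves
$$1+\bar\beta^2\tilde\kappa_a=(2-\beta^2)\kappa_a.$$
Degrees are still at most $d$. A *decoy* is a unit in which $e_a$ is replaced by another new axis, so that it forms a separate component. Let $Q_u$ be the law of its trajectory.

From now on $Z=(Z_1,\dots,Z_7)$ denotes the components along $e_1,\dots,e_7$. We write $Z_u$ for the component along $f_u$, and $W_u$ for the value of the relay. The conditional mean of a relay increment is $-\bar\beta Z_u-\beta Z_a$ in a unit, and $-\bar\beta Z_u-\beta^2W_u$ in a decoy.

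A *run* is a maximal sequence of rings of one relay with no ring of its thermostat in between. If $Z_u=\zeta$ when the run begins, its $r$th increment is
$$\Delta_r=\eta_r-\beta Z_a,\qquad\eta_r=\xi_r-\bar\beta\zeta-\bar\beta^2(\Delta_1+\dots+\Delta_{r-1}).$$
Let $P$ be the law of the driven process in either model. Let $P'$ be the law obtained by using $\eta_1+\dots+\eta_{r-1}$ in place of the last sum. We call the $\eta_r$ *inputs*.

The *schedule* consists of the ring times of $i$, $j$, each relay, and each thermostat as a whole. Under $P'$, given the schedule, the inputs of different runs are centered and independent, and they are independent of the noises at $i$ and $j$. A relay ring acts on $Z$ by
$$Z_a\leftarrow(1-\beta^2)Z_a+\beta\eta.\tag{10}$$

Call a schedule on $[0,T]$ *regular* if it has the following properties.

1. There are at most $3T$ visible rings. Each relay rings at most $3T$ times, and at most $B$ times in any interval of length $\ell$.
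2. In every interval of length $\ell$, each group has at most $3m\ell$ relay rings, involving at least $m\ell/3$ distinct relays.
3. No visible ring occurs in $[0,\ell]$, and no three occur within time $2\ell$.
4. No run has three or more rings, and at most $TB$ runs have two.
5. For any two distinct relays, at most $B$ visible ring times $t$ are such that both relays ring in $[t-\ell,t]$.

Let $\mathcal G$ be the event that the schedule is regular and that, throughout $[0,T]$, we have $\|Z\|\le B$, every relay increment is at most $B$ in absolute value, and every $|W_u|\le1/\beta$.

**Lemma 7.1.** We have $P'(\mathcal G)=1-o(1)$ and $d_{\rm TV}(P,P')=o(1)$.

*Proof.* Properties 1 and 2 follow from Chernoff bounds on a grid of mesh $\ell/2$ and a union bound. Property 3 fails with probability $O(\ell+T\ell^2)$. The expected numbers of runs with at least two and at least three rings are $O(T)$ and $O(T/m)$, which gives property 4.

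For property 5, condition on visible rings that satisfy properties 1 and 3. The windows $[t-\ell,t]$ of the odd-numbered rings are disjoint, and so are those of the even-numbered rings. For a fixed pair of relays, the count is thus a sum of two binomials of mean $o(1)$. It exceeds $B$ with probability $e^{-\Omega(B)}$, which allows a union bound over pairs.

Now fix a regular schedule. The linear parts of (1) and (10) are contractions. By property 3, every interval of length $3\ell$ contains one of length $\ell$ with no visible ring. By property 2, the linear part over that subinterval has norm at most $d^{-100}$.

Each coordinate of $Z(t)$ is therefore a sum of independent centered sub-Gaussian terms, one for each run and each visible ring. Their total variance proxy is $O(1+\beta^2m\ell)=O(B)$. A union bound over ring times gives $\|Z\|\le B$ with probability $1-o(1)$.

In the same way, all inputs are at most $\log d$ in absolute value, and all partial sums of one relay's inputs are at most $\sqrt T\log d$. Hence $|\Delta|\le B$ and $|W_u|\le\sqrt T\log d+3T\beta B\le1/\beta$.

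On $\mathcal G$, the conditional means under $P$ and $P'$ differ at no more than $TB$ rings, each time by at most $\beta B$. Apply Lemma 3.1 with $E=\beta^2TB^3=o(1)$. ∎

### 7.2 The visible pair

**Lemma 7.2.** Under $P'$, the laws of $U$ in the two models are at total variation distance $o(1)$.

*Proof.* We modify each model twice, bounding the change for every regular schedule.

First replace the inputs by independent Gaussians $\eta^*$, of variance $(2-\beta^2)\kappa_a$ in group $a$. For a run with one ring, obtain $\eta^*$ from $\eta$ by undoing the rounding in $\zeta$. By Lemma 3.2, $\eta-\eta^*$ is centered with variance $O(1/m)$. For longer runs, use fresh Gaussians.

Treat both input sequences as side information. Given the same past visible increments, the two versions of $Z_a$ at a visible ring $t$ differ by
$$\sum_{r\ge0}\beta(1-\beta^2)^r(\eta_{(r)}-\eta^*_{(r)}),$$
where the relay rings of group $a$ are numbered backward from $t$. Runs with one ring contribute $O(1/m)$ in total to the second moment. A run with two rings contributes $O(\beta^2)$ if it has a ring in $[t-\ell,t]$, and $O(d^{-100})$ otherwise.

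By property 3, each ring lies in at most two such windows. By Lemma 3.1, this modification has KL divergence $O(T/m+\beta^2TB)=o(1)$.

With Gaussian inputs, (10) shows that a gap between visible rings acts by
$$Z_a\leftarrow\gamma_aZ_a+\sqrt{(1-\gamma_a^2)\kappa_a}\;g_a,\qquad\gamma_a=(1-\beta^2)^{N_a}.$$
Here $N_a$ counts the relay rings of group $a$ in the gap, and the $g_a$ are independent standard Gaussians.

The second modification sets $\gamma=0$ in every gap longer than $\ell$, including the initial one. In such gaps $\gamma_a\le d^{-100}$. Also $\mathbb E\|Z\|^2=O(T)$ at visible rings, since each gap or visible ring adds $O(1)$ to it. Treating the $g_a$ as side information, Lemma 3.1 bounds this KL divergence by $O(T^2d^{-200})$.

Finally, condition only on the visible ring times and labels, and assume property 3. The modified process splits into independent clusters of one or two rings, each begun from $\mathcal N(0,\operatorname{diag}\kappa)$. In each short gap the $N_a$ are i.i.d. By Lemma 6.3, the two modified laws are equal. ∎

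### 7.3 Hiding the units

Let $Y_u$ be the trajectory of unit $u$. Define $L_A$ as in Lemma 3.3, for the law $P'$ and the decoy laws $Q_u$. These densities exist because all transition densities are positive.

**Lemma 7.3.** For large $d$, every nonempty set $A$ of units and every $M>0$,
$$P'\big(\mathcal G\cap\{L_A>M^{|A|}\}\big)\le(e/M)^{|A|/2}.$$

*Proof.* Consider $(U,Y_A)$. The side information consists of their clocks and initial values, together with the schedule and the inputs of the other units.

We construct a law $\tilde P$ under which $Y_A\sim\bigotimes_{u\in A}Q_u$ is independent of $U$. We will check that, on $\mathcal G$, its conditional means differ from those of $P'$ by $\sum s_r^2\le|A|$. This suffices. Indeed, $L_A$ has mean 1 given $U$ under $\tilde P$, so $\tilde P(L_A>M^{|A|})\le M^{-|A|}$, and Lemma 3.1 gives the claim.

Under $\tilde P$, let the units of $A$ evolve as decoys. The rule for their thermostats is unchanged. On $\mathcal G$, each relay mean changes by at most $3\beta B$. These rings contribute at most $27|A|T\beta^2B^2=o(|A|)$. The rule for visible rings depends on the size of $A$.

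*Large sets: $|A|>d^{2/3-\sigma/2}$.* Let the visible increments be independent standard Gaussians. They contribute at most $3TB^2=o(|A|)$.

*Small sets: $|A|\le d^{2/3-\sigma/2}$.* Define $\tilde Z$ by applying (10) at relay rings outside $A$, and adding $\Delta v_l$ at each visible ring of $l$. Under $\tilde P$, let visible increments have mean $-\langle v_l,\tilde Z\rangle$. Then $U$ is independent of $Y_A$.

The difference $Z_a-\tilde Z_a$ is unchanged at visible rings. At a relay ring of group $a$, it gains $\beta\Delta$ if the relay is in $A$, and is multiplied by $1-\beta^2$ otherwise.

Before a visible ring $t$, at least $m\ell/3-|A|\ge m\ell/4$ relays of each group outside $A$ ring in $[t-\ell,t]$. Older contributions are thus damped by a factor $d^{-100}$. If $n_t$ relays of $A$ ring in this window, then on $\mathcal G$,
$$\|Z-\tilde Z\|\le\beta+\beta B^2n_t .$$
Expanding the square and using properties 1 and 5 gives $\sum_tn_t^2\le3T|A|+B|A|^2$. So the visible rings contribute at most
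$$C\beta^2B^5\big(T|A|+|A|^2\big)=o(|A|).$$
All these estimates are uniform in $A$. ∎

*Proof of Theorem 1.7.* Apply Lemma 3.3 to $P'$ with $s=7m$, $M=d^3$ and $N=d^5$. By Lemmas 7.1 and 7.3, its error is at most
$$P'(\mathcal G^c)+\Big[\big(1+\sqrt{e/d^3}\big)^{7m}-1\Big]+\sqrt{(1+d^{-2})^{7m}-1}=o(1).$$
By Lemma 7.2, the resulting product laws for the two models are at distance $o(1)$. Inserting decoys is a Markov kernel, so Lemma 7.1 lets us pass from $P'$ back to $P$. Thus the two mixtures of fully observed driven processes, with each unit placed at random among its decoys, are at distance $o(1)$.

Every placement uses $2+7m(m+1)N\le d^7$ vertices, and we pad with isolated ones. All placements share the same $h$ and the same law of $W(0)$. There are finitely many, so Lemma 6.2 with one small $\epsilon\le1/2$ turns them all into Glauber trajectories, up to error $o(1)$. The resulting GGMs are $d$-sparse, with $\theta_{ij}=0$ in model 0 and $\theta_{ij}=(1-\epsilon)/5\ge1/10$ in model 1. ∎

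## A Comparison Lemmas

*Proof of Lemma 3.1.* The KL formula is the chain rule. Let $P^*$ follow $P$ as long as the running sum of $s_r^2$, including the current step, is at most $E$, and follow $P'$ afterward. Then $P^*$ and $P$ agree on $\mathcal G$.

The square of $dP^*/dP'$ is the product of a mean-one exponential $P'$-martingale and a factor at most $e^E$. So $\mathbb E_{P'}(dP^*/dP')^2\le e^E$. Both inequalities follow from Cauchy–Schwarz. ∎

*Proof of Lemma 3.2.* The Gaussian density at $z$ is at least $c\,\mathbb P(g>|z|)$. So for $r\ge2$, the $r$th interval from the nearer end has length at most $C/(r-1)$. On an unbounded interval, the distance of $g$ from the endpoint is stochastically dominated by $|g|$. Each interval has probability $1/m$, and summing gives both moment bounds.

For the last claim, rotate to reduce to one dimension and condition on the interval. By convexity, it suffices to show that
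$$H^2(\xi,\xi+V)\le5\mu,\qquad\mu=\mathbb EV^4,$$
for every centered $V$ independent of $\xi$. We may assume $\mu\le1/2$.

Let $V_1,V_2$ be independent copies of $V$ conditioned on $|V|\le1$. The excluded event has probability at most $\mu$. Moreover $|\mathbb EV_1|\le2\mu$ and $\mathbb EV_1^4\le2\mu$. Therefore
$$\chi^2(\xi+V_1\,\|\,\xi)=\mathbb Ee^{V_1V_2}-1\le(\mathbb EV_1)^2+(\mathbb EV_1^2)^2\le4\mu.$$
By convexity, the excluded event adds at most $\mu$ to $H^2$. ∎

*Proof of Lemma 3.3.* Work under the product law. The density of the law with insertions is the average of $L_{[s]}$ over the $N^s$ ways of choosing one entry from each list.

Let $\mathcal B$ be the event that $L_A>M^{|A|}$ for some nonempty $A$. Let $\bar L$ be the same average of $L_{[s]}\mathbf 1_{\mathcal B^c}$. The discarded part has mean $P(\mathcal B)$, and so does the nonnegative variable $1-\mathbb E[\bar L\mid U]$.

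Two independent uniform choices agree in exactly the lists of $A$ with probability at most $N^{-|A|}$. If $A$ is empty, their terms are independent given $U$. Otherwise the mean of their product given $U$ is
$$\mathbb E\Big[\mathbb E[L_{[s]}\mathbf 1_{\mathcal B^c}\mid U,Y_A]^2\Bigm|U\Big]\le\mathbb E\big[L_A^2\,\mathbf 1\{L_A\le M^{|A|}\}\bigm|U\big]\le M^{|A|}.$$
Hence $\operatorname{Var}(\bar L\mid U)\le(1+M/N)^s-1$. The density is therefore within $2P(\mathcal B)+\sqrt{(1+M/N)^s-1}$ of 1 in $L^1$, and the total variation distance is at most half of this. ∎
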